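# Tight Communication Bounds for Large-Margin Learning via Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with margin $\gamma$ can be described in about $\gamma^{-2}$ bits, so one might expect that $m$ machines holding different data need about $m\gamma^{-2}$ bits to learn one together. Is that the true price? We show that it is not. In the broadcast model of distributed PAC learning, for every $2\le m\le\gamma^{-2}$, the communication complexity of learning halfspaces with margin $\gamma$ is
$$\tilde\Theta\Big(\min\big\{m^{3/4}\gamma^{-2},\ m^{1/3}\gamma^{-8/3}\big\}\Big)\ \text{bits},$$
independent of the dimension. The previous bounds were $\tilde O(m\gamma^{-2})$ and $\Omega(\gamma^{-2})$, and we improve both by polynomial factors. Our protocol uses the doubly stochastic functional gradients of Dai et al., so that each update is a single number attached to a random feature that every machine regenerates from a seed. It runs in polynomial time and applies to kernel machines. Its output is not a halfspace, and we prove that a halfspace with the same guarantee costs $\Omega(m\gamma^{-2})$ bits.

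## 1 Introduction

When training data are spread over many machines, communication is often scarcer than samples or computation. Balcan, Blum, Fine and Mansour [2] and Daumé et al. [3] formalized this situation. Each of $m$ machines has its own distribution, one target labels all of them, and the machines must agree on a classifier for the mixture. Halfspaces with margin $\gamma$ are a basic case, and the relevant one for kernel methods. How many bits does it take to learn them? To our knowledge, this has been open since the model was introduced.

One approach is to exchange examples. Distributed boosting [2, 3] does this economically, and nearly tight bounds are known for two machines in terms of the dimension [4, 5]. Those bounds say little when the dimension is huge. A margin permits a random projection to $\tilde O(\gamma^{-2})$ dimensions [6]. Sending $\tilde O(\gamma^{-2})$ projected examples, or running the Perceptron, then costs $\tilde O(\gamma^{-4})$ bits.

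A second approach is to exchange compressed models or gradients. Acharya et al. [7] pass a sketched model from machine to machine, assuming that all machines sample from one distribution. For heterogeneous data, Yue et al. [8] let every machine report its gradient along shared random directions. A random direction has advantage about $\gamma$ as a weak learner [9], so methods of this kind need $\tilde O(\gamma^{-2})$ directions and $\tilde O(m\gamma^{-2})$ bits. We regard this bound as known. Its drawback is that every machine reports on every direction.

Lower bounds have lagged behind. Shattering $\gamma^{-2}$ orthonormal points gives $\Omega(\gamma^{-2})$. Bounds that grow with $m$ are known in distributed estimation [10, 11], but they rely on each machine having few samples. In the PAC model, a machine may know its own distribution perfectly.

These results leave a gap of a factor $m$ throughout the range $m\le\gamma^{-2}$, where the number of machines is at most the centralized sample complexity. We close the gap using the *doubly stochastic functional gradients* that Dai et al. [1] introduced to scale up kernel methods on one machine. They approximate a gradient by sampling both the data and a fresh random feature, keep only the resulting coefficient, and regenerate the feature from its seed. Our protocol rests on two observations:

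1. A doubly stochastic update can be broadcast in a logarithmic number of bits, and only the machines whose data were sampled need to speak.
2. The variance caused by sampling machines is itself a squared gradient norm, for parameters attached to single machines and to pairs of machines. If such parameters are added to the model, they make progress whenever that variance is large.

The resulting method has the following properties.

**Sublinear communication.** It writes $\tilde O(m^{3/4}\gamma^{-2})$ bits in total when $m\le\gamma^{-2}$, and fewer once $m>\gamma^{-8/5}$.

**Optimality.** A lower bound for all interactive protocols matches it up to logarithmic factors throughout this range.

**Accuracy on every machine.** The error is at most $\epsilon$ on each machine's distribution, at a cost polylogarithmic in $1/\epsilon$. The lower bound already holds for error $1/10$ on the mixture.

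**Generality.** The data are accessed only through random features, so kernels are covered. The running time is polynomial.

We first describe the model and the gradients, then the protocol and its guarantees. Full proofs are in the appendix.

## 2 Distributed Learning and Random Features

There are $m\ge2$ machines. Machine $j$ has a distribution $D_j$ over pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. We assume:

- **A.** $\|x\|\le1$ almost surely under every $D_j$.
- **B.** Some unknown unit vector $\theta$ satisfies $y\langle\theta,x\rangle\ge\gamma$ almost surely under every $D_j$.

The machines write bits on a common blackboard and may use public and private coins. The board and the public coins determine who writes next. At the end they also determine a classifier $h$, which need not be a halfspace.

Let $\mathsf C(m,\gamma,\epsilon)$ be the least $b$ such that, in every dimension, some protocol always writes at most $b$ bits and, with probability at least $9/10$, outputs $h$ with error at most $\epsilon$ under $\frac1m\sum_jD_j$. Our upper bound uses polynomially many local samples. Our lower bounds allow machine $j$ to know $D_j$ exactly.

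**Random features.** Given a random function $\phi_\omega$ and a combination $g=\sum_ic_ix_i$ of data points, write $\phi_\omega(g)=\sum_ic_i\phi_\omega(x_i)$. We need only two properties:
$$\mathbb E[\phi_\omega(x)\phi_\omega(x')]=\langle x,x'\rangle,\qquad \mathbb E[\phi_\omega(g)^2\phi_\omega(x)^2]\le3\|g\|^2. \tag{1}$$
They hold for $\phi_\omega(x)=\langle\omega,x\rangle$ when $\omega$ is standard Gaussian. They also hold when $\omega$ consists of four-wise independent signs, which have an $O(\log d)$-bit seed. If the inner product is a kernel, one can use a Gaussian process with that covariance or, for a shift-invariant kernel, random Fourier features [12].

**Gaussian inequalities.** Information is measured in nats, and $\mathcal N$ denotes the standard Gaussian measure. The lower bounds use the following classical result.

**Theorem 1** (Gross [13]; see [14, Chapter 5]). *Let $Z$ have law $\nu$.*

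*(a) If $u=d\nu/d\mathcal N$ is smooth and positive, then $\mathrm{KL}(\nu\|\mathcal N)\le\frac12\mathbb E\|\nabla\ln u(Z)\|^2$.*

*(b) If $\xi\sim\mathcal N$ is independent of $Z$ and $\rho\in[0,1]$, the law $\nu_\rho$ of $\rho Z+\sqrt{1-\rho^2}\,\xi$ satisfies $\mathrm{KL}(\nu_\rho\|\mathcal N)\le\rho^2\,\mathrm{KL}(\nu\|\mathcal N)$.*

We also use the variational inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mathcal N)+\ln\mathbb E_{\mathcal N}e^F$. Taking $F(z)=\langle\mathbb EZ,z\rangle$, and then $F(z)=\langle w,z\rangle^2/4$ for a unit vector $w$, gives
$$\|\mathbb EZ\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N),\qquad \mathbb E\langle w,Z\rangle^2\le4\,\mathrm{KL}(\nu\|\mathcal N)+2\ln2. \tag{2}$$

## 3 Doubly Stochastic Gradients for a Table of Classifiers

Suppose for now that the machines hold finite data sets, with a known total of $n\ge m$ examples.

**The table.** Form an $m\times m$ table. *Cell* $(j,k)$ contains a copy of each positive example of machine $j$ and of each negative example of machine $k$. We call these $mn$ copies *items*, and each is owned by the machine that it came from. A *line* is a row or a column.

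We train one function per cell. If $F_{jk}$ has the correct sign on every item of cell $(j,k)$, for all $j$ and $k$, then
$$h(x)=\operatorname{sgn}\Big(\max_j\min_kF_{jk}(x)\Big) \tag{3}$$
classifies all examples correctly. Indeed, a positive example of machine $j$ makes all of row $j$ positive, and a negative example of machine $k$ makes all of column $k$ negative. This rule comes from the min-max modular networks of Lu and Ito [15].

**Functional gradients.** Let $p$ be a probability vector on the items, and let $f=(f_c)$ be a table of functions with values in $[-1,1]$. For item $i$ in cell $c$, put $e_i=y_i-f_c(x_i)$. Define
$$L(f)=\sum_ip_ie_i^2,\qquad P_c=\sum_{i\in c}p_i,\qquad G_c=\sum_{i\in c}p_ie_ix_i,\qquad \mu_c=\frac{P_c+m^{-2}}2 .$$
For a set $S$ of cells, $P_S$, $G_S$ and $\mu_S$ denote the corresponding sums, and $G$ is the sum of all the $G_c$. Thus $-2G_S$ is the gradient of $L$ for adding one linear function to every cell in $S$. The vector $\mu$ is a distribution on cells. For every cell $c$ and line $\ell$,
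$$P_c\le2\mu_c,\qquad \|G_c\|\le4\mu_c,\qquad \mu_c\ge\frac1{2m^2},\qquad \mu_\ell\ge\frac1{2m}. \tag{4}$$
Since $e_i=y_i|e_i|$ and $|e_i|\le2$, the margin assumption gives
$$\|G\|\ge\langle\theta,G\rangle\ge\gamma\sum_ip_i|e_i|\ge\frac\gamma2L(f). \tag{5}$$

**Doubly stochastic update.** Let $g=\sum_jg^{(j)}$ be a gradient estimate. Here $g^{(j)}$ is a combination of machine $j$'s points, and the sum runs over a public set of participating machines. The operation $\mathrm{Update}(S,g)$ has three steps.

1. A fresh $\omega$ is drawn from the public coins.
2. Each participant rounds $\phi_\omega(g^{(j)})$ to an adjacent multiple of $\delta$, independently and without bias, and writes the result. Let $a$ be the sum of these numbers.
3. Every $f_c$ with $c\in S$ is replaced by $\mathrm{clip}(f_c+a\phi_\omega)$, where clip truncates values to $[-1,1]$.

As in [1], the increment $a\phi_\omega$ may have a huge norm or lie outside the kernel's Hilbert space. Only its mean and variance at each data point matter. Clipping after every step is a standard device in boosting [16].

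## 4 The Doubly Stochastic Protocol

Set
$$B_0=\max\Big\{m^{2/3},\ \min\big\{m^{3/4},(m/\gamma^2)^{1/3}\big\}\Big\},\qquad B=42B_0,$$
$$T=\lceil2304B/\gamma^2\rceil,\qquad \delta=\frac{\gamma}{24\sqrt{mB}},\qquad K=\lceil9\ln(mn)\rceil .$$
Algorithm 1 is an ordinary boosting loop [17]. The savings come from Algorithm 2. We use the convention $\operatorname{sgn}(0)=1$.

> **Algorithm 1: Train**
>
> 1. Give every item weight 1.
> 2. For $s=1,\dots,K$:
>    - Each machine writes the total weight of its items. Let $p$ be the normalized weights.
>    - Run $f=\mathrm{Fit}(p)$. Each machine writes the weight of its items that are misclassified by the sign of their cell's function. Repeat this step until the misclassified weight is at most $1/4$ of the total.
>    - Store $f^{(s)}=f$ and double the weights of the misclassified items.
> 3. Output (3) with $F_c=\sum_s\operatorname{sgn}f^{(s)}_c$.

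> **Algorithm 2: Fit$(p)$**
>
> 1. Draw $\lceil16m\ln(4m)\rceil$ cells from $\mu$. For each line $\ell$, let $\hat\mu_\ell$ be $\frac1{2m}$ plus twice the fraction of these cells that lie in $\ell$.
> 2. Set $f=0$ and draw $t$ uniformly from $\{0,\dots,T-1\}$.
> 3. Perform $t$ iterations and return $f$. Each iteration makes one of the following moves, or does nothing with the remaining probability.
>    - **Cell move** (probability $1/3$). Draw $c\sim\mu$ and call $\mathrm{Update}\big(\{c\},\,G_c/(6\mu_c)\big)$.
>    - **Line move** (probability $1/3$). Draw $c\sim\mu$ and one of its two lines $\ell$ uniformly. Call $\mathrm{Update}\big(\ell,\,G_c/(B^2\hat\mu_\ell\mu_c)\big)$.
>    - **Global move** (probability $1/B$). Keep each line independently with probability $q_\ell=\min\{1,B\hat\mu_\ell\}$, and put $\chi_\ell=\mathbf 1[\ell\text{ kept}]/q_\ell$. Let $\hat G=\sum_c\chi_{\mathrm{row}(c)}\chi_{\mathrm{col}(c)}G_c$ and call $\mathrm{Update}(\text{all cells},\,\hat G/3)$.

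To draw $c\sim\mu$, the machines flip a fair public coin. On heads, they take a uniform cell. On tails, they publicly choose a machine in proportion to its total weight, and it draws one of its items by weight and announces that item's cell. In both cases, the machines of the cell then write their integer weights in it, which makes $\mu_c$ public.

A cell or line move has at most two participants. A global move involves only the machines whose row or column was kept. Since $\sum_\ell\hat\mu_\ell=5$, there are at most $5B$ of these in expectation. An iteration therefore has $O(1)$ participants on average. Anyone can evaluate $h$ at a new point by replaying the board with the same seeds.

## 5 Theoretical Guarantees

**Theorem 2 (Upper bound).** *On any $n\ge m$ examples satisfying A and B, Algorithm 1 terminates almost surely and classifies every example correctly. In expectation it writes*
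$$O\big((B_0\gamma^{-2}+m\log m)\log^2(n/\gamma)\big)$$
*bits. Consequently,*
$$\mathsf C(m,\gamma,\epsilon)=O\Big((B_0\gamma^{-2}+m\log m)\log^2\frac m{\gamma\epsilon}\Big),$$
*and this holds even if the error must be at most $\epsilon$ under every $D_j$.*

*Proof sketch.* A global move gains about $\|G\|^2$, less the variance of $\hat G$. That variance splits into a line term and a cell term. Line moves recover the line term exactly. They add noise of their own, of order $m^3B^{-4}\sum_c\|G_c\|^2$. Cell moves gain a constant multiple of $\sum_c\|G_c\|^2$, which covers this noise when $B\gtrsim m^{3/4}$.

The same noise is also $O(m/B^4)$, and this is covered by the global gain when $B^3\gtrsim m/\gamma^2$. In either case, each iteration gains $\Omega(\gamma^2/B)$ until the loss is small. See Appendix A.

**Theorem 3 (Lower bound).** *For all $m\ge2$ and $\gamma\le1/9$,*
$$\mathsf C(m,\gamma,1/10)=\Omega\Big(\min\big\{m^{3/4}\gamma^{-2},\ m^{1/3}\gamma^{-8/3},\ \gamma^{-4}\big\}\Big).$$
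*The hard instances have dimension $O(\gamma^{-2}\log(m/\gamma))$.*

*Proof sketch.* Positive and negative examples differ by three hidden Gaussian vectors: a global one, one per row, and one per cell. An accurate classifier must carry information about one of the three levels. The row vectors mask the global vector, the cell vectors mask the row vectors, and the cell vectors are too numerous to describe. See Appendix B.

When $m\le\gamma^{-2}$, we have $m^{2/3}\le(m/\gamma^2)^{1/3}$ and $m\log m=O(B_0\gamma^{-2})$, so the two theorems meet.

**Corollary 4 (Communication complexity).** *Let $\gamma\le1/9$, $\epsilon\le1/10$ and $2\le m\le\gamma^{-2}$. Up to a factor $O(\log^2\frac1{\gamma\epsilon})$,*
$$\mathsf C(m,\gamma,\epsilon)\asymp\min\big\{m^{3/4}\gamma^{-2},\ m^{1/3}\gamma^{-8/3}\big\}.$$

The Perceptron and gradient methods on a linear model return halfspaces. The next result shows that no such method can match Theorem 2.

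**Theorem 5 (Halfspace outputs).** *Let $\gamma\le1/9$ and $m\le1/(9\gamma^2)$. Suppose that in every dimension some $b$-bit protocol outputs, with probability at least $9/10$, a halfspace with error at most $1/10$ under every $D_j$. Then $b\ge m/(300\gamma^2)$.*

The proof is in Appendix C.

## 6 Communication, Margin and Machines Trade-off

The table compares the bounds at error $1/10$, omitting logarithmic factors. The previous lower bound in every row is $\gamma^{-2}$, from shattering.

| Machines | Previous upper bound | Best upper bound now | Our lower bound |
|---|---|---|---|
| $m\le\gamma^{-8/5}$ | $m\gamma^{-2}$ | $m^{3/4}\gamma^{-2}$ | $m^{3/4}\gamma^{-2}$ |
| $\gamma^{-8/5}\le m\le\gamma^{-2}$ | $m\gamma^{-2}$ | $m^{1/3}\gamma^{-8/3}$ | $m^{1/3}\gamma^{-8/3}$ |
| $m=\gamma^{-2}$ | $\gamma^{-4}$ | $\gamma^{-10/3}$ | $\gamma^{-10/3}$ |

Beyond this range, Theorem 2 gives $\tilde O(m^{2/3}\gamma^{-2})$ for $\gamma^{-2}\le m\le\gamma^{-3}$, which still improves on $\tilde O(\gamma^{-4})$. For $m\ge\gamma^{-4}$, Theorem 3 shows that sending a projected subsample, at cost $\tilde O(\gamma^{-4})$, is optimal.

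## 7 Discussion

Doubly stochastic gradients were designed to save memory by storing one coefficient per update. On a blackboard, the same representation saves communication. Applying these updates to cells, lines and the whole table gives an optimal protocol for all $m\le\gamma^{-2}$. The lower bound has the same three levels.

Our bounds do not match for $\gamma^{-2}<m<\gamma^{-4}$, where they differ by a factor of at most $\tilde O(\gamma^{-1/3})$. The results also concern separable data and broadcast communication. We leave open the agnostic case and the number of rounds needed to attain the optimal number of bits.

# Appendix

## A Upper Bound

### A.1 Error due to random features

**Lemma 6.** *Fix $f$, $S$ and $g$, and let $f'$ be the result of $\mathrm{Update}(S,g)$. Then*
$$L(f)-\mathbb EL(f')\ \ge\ 2\langle g,G_S\rangle-3P_S\|g\|^2-\frac{\gamma^2}{2304B}.$$

*Proof.* Clipping cannot increase the distance to a label in $\{\pm1\}$. Hence
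$$L(f')\le L(f)-2a\sum_{i\in S}p_ie_i\phi_\omega(x_i)+a^2\sum_{i\in S}p_i\phi_\omega(x_i)^2,$$
where the sums run over the items in the cells of $S$. Given $\omega$, the coefficient $a$ has mean $\phi_\omega(g)$ and variance at most $v=m\delta^2/4=\gamma^2/(2304B)$. By (1),
$$\mathbb E[a\phi_\omega(x_i)]=\langle g,x_i\rangle,\qquad \mathbb E[a^2\phi_\omega(x_i)^2]\le3\|g\|^2+v.$$
Substitute these and use $P_S\le1$. ∎

### A.2 Error due to random machines

Call the estimates $\hat\mu$ *good* if $\hat\mu_\ell\ge\mu_\ell$ for every line $\ell$.

**Lemma 7.** *If $\hat\mu$ is good, one iteration of Algorithm 2 takes $f$ to a table $f'$ with*
$$L(f)-\mathbb EL(f')\ge\frac{\gamma^2}{12B}\Big(L(f)^2-\frac1{96}\Big).$$

*Proof.* Define
$$V_1=\sum_\ell\frac{\|G_\ell\|^2}{\hat\mu_\ell},\qquad V_2=\sum_c\|G_c\|^2,\qquad V_3=\sum_\ell\sum_{c\in\ell}\frac{\|G_c\|^2}{\mu_\ell\,\mu_c}.$$
There are $2m$ lines and each cell lies in two of them. Thus (4) gives both
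$$V_3\le8m^3V_2\qquad\text{and}\qquad V_3\le32m. \tag{6}$$
For each move we bound the *gain*, meaning the expectation of $2\langle g,G_S\rangle-3P_S\|g\|^2$.

*Cell move.* Since $P_c\le2\mu_c$, the gain is at least
$$\sum_c\mu_c\Big(\frac{\|G_c\|^2}{3\mu_c}-\frac{\|G_c\|^2}{6\mu_c}\Big)=\frac{V_2}6 .$$

*Line move.* A pair $(\ell,c)$ with $c\in\ell$ is chosen with probability $\mu_c/2$. Using $P_\ell\le2\mu_\ell$ and $\hat\mu_\ell\ge\mu_\ell$, the gain is at least
$$\sum_\ell\sum_{c\in\ell}\Big(\frac{\langle G_c,G_\ell\rangle}{B^2\hat\mu_\ell}-\frac{3\mu_\ell\|G_c\|^2}{B^4\hat\mu_\ell^2\,\mu_c}\Big)\ \ge\ \frac{V_1}{B^2}-\frac{3V_3}{B^4}.$$

*Global move.* Write $\chi_\ell=1+\zeta_\ell$. The $\zeta_\ell$ are independent and centered, with variance
$$\frac1{q_\ell}-1\le\frac1{B\hat\mu_\ell}\le\frac{2m}B.$$
The Hoeffding decomposition [18] of $\hat G$ is
$$\hat G=G+\sum_\ell\zeta_\ell G_\ell+\sum_c\zeta_{\mathrm{row}(c)}\zeta_{\mathrm{col}(c)}G_c ,$$
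and all its terms are mutually orthogonal in $L^2$. Therefore
$$\mathbb E\hat G=G,\qquad \mathbb E\|\hat G\|^2\le\|G\|^2+\frac{V_1}B+\frac{4m^2V_2}{B^2}.$$
The gain is $\frac23\|G\|^2-\frac13\mathbb E\|\hat G\|^2$, which is at least $\frac13\big(\|G\|^2-V_1/B-4m^2V_2/B^2\big)$.

Now weight the three gains by $1/3$, $1/3$ and $1/B$. The terms in $V_1$ cancel, leaving at least
$$\frac{\|G\|^2}{3B}+\Big(\frac1{18}-\frac{4m^2}{3B^3}\Big)V_2-\frac{V_3}{B^4}\ \ge\ \frac{\gamma^2L(f)^2}{12B}+\frac{V_2}{36}-\frac{V_3}{B^4}.$$
Here we used (5) and $B^3\ge48m^2$. By the definition of $B$, at least one of two cases holds.

- If $B\ge42m^{3/4}$, the first bound in (6) gives $V_3/B^4\le V_2/36$.
- If $B\ge42(m/\gamma^2)^{1/3}$, the second gives $V_3/B^4\le32\gamma^2/(42^3B)\le\gamma^2/(2304B)$.

Together with the rounding term of Lemma 6, we lose at most $2\gamma^2/(2304B)=\frac{\gamma^2}{12B}\cdot\frac1{96}$. ∎

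### A.3 Proof of Theorem 2

*One call to Fit.* Let $M=\lceil16m\ln(4m)\rceil$. By the Chernoff bound and (4), the observed frequency of a line is below $\mu_\ell/2$ with probability at most $e^{-M\mu_\ell/8}\le1/(4m)$. So $\hat\mu$ is good with probability at least $1/2$.

Condition on a good $\hat\mu$, and let $L_t$ be the loss after $t$ iterations. Summing Lemma 7, with $L_0=1$ and $L_T\ge0$, gives
$$\frac1T\sum_{t<T}\mathbb EL_t^2\le\frac1{96}+\frac{12B}{\gamma^2T}\le\frac1{64}.$$
The returned table therefore has expected loss at most $1/8$, and loss at most $1/4$ with probability at least $1/2$. A misclassified item has $e_i^2\ge1$. Hence each call is accepted with probability at least $1/4$.

*Correctness.* Each accepted table multiplies the total weight by at most $5/4$. An item misclassified by at least half of the $K$ tables would force $2^{K/2}\le mn(5/4)^K$. This is impossible because $\ln(4\sqrt2/5)>1/9$. So every $F_c$ has the strictly correct sign on every item of its cell, and (3) classifies all examples correctly.

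*Communication.* All weights are integers of $O(\log n)$ bits, so drawing a cell costs $O(\log n)$ bits. We always have $\hat\mu_\ell\ge1/(2m)$, and thus $\|g^{(j)}\|\le4m^2$ in every update. The integer that a participant writes has expected absolute value at most $4m^2/\delta+1$. By Jensen's inequality, a self-delimiting code for it has expected length $O(\log(m/\gamma))$.

An iteration has $O(1)$ participants in expectation. One call to Fit, including the acceptance test, thus costs $O((T+m\log m)\log(n/\gamma))$ expected bits. There are at most $4K$ calls in expectation, which proves the first claim.

*Generalization.* Let each machine draw $n_0=\lceil(Cm/(\gamma\epsilon))^4\rceil$ examples, for a large absolute constant $C$. Run Algorithm 1 and cut it off after $b$ bits, where $b$ is twenty times the bound on its expected cost. It finishes with probability at least $19/20$.

Given the public coins, there are at most $2^b$ possible outputs. The probability that one of them fits the sample of some machine $j$ but has error above $\epsilon$ under $D_j$ is at most $m2^be^{-\epsilon n_0}\le1/20$. ∎

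## B Lower Bound

Throughout, $\Pi$ is the transcript of a protocol that writes at most $b$ bits, so $H(\Pi)\le b$. We repeatedly use the following fact: if $X_1,X_2,\dots$ are independent given $W$, then
$$\sum_iI(X_i;\Pi\mid W)\le I(X_1,X_2,\dots;\Pi\mid W)\le b. \tag{7}$$

### B.1 Two information inequalities

The first lemma is the Gaussian case of the Fisher information bound of Barnes, Han and Özgür [11], followed by a known passage from Fisher information to mutual information (see [19]). We prove it for completeness.

**Lemma 8.** *Let $Z,W_1,\dots,W_r$ be independent standard Gaussian vectors and let $\lambda\ge0$. Suppose machine $k\le r$ holds $\lambda Z+W_k$, any other machines hold no input, and all coins are private. Then:*

*(a) the $W_k$ are independent given $(Z,\Pi)$, and $M_k=\mathbb E[W_k\mid Z,\Pi]$ satisfies $\mathbb E\|\sum_kM_k\|^2\le2b$;*

*(b) $I(Z;\Pi)\le\lambda^2b$.*

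*Proof.* Given the inputs, the probability of a transcript prefix $s$ factors as $c_s\prod_k\psi_{k,s}(\lambda Z+W_k)$. Here $\psi_{k,s}\in[0,1]$ is the product of the probabilities of the bits written by machine $k$, and $c_s$ accounts for the machines without input. So, given $Z$ and the prefix, the $W_k$ are independent. Moreover, the conditional law of $W_k$ changes only when machine $k$ writes.

Consider the martingales $M_k^t=\mathbb E[W_k\mid Z,\Pi_{\le t}]$, which start at zero. At each time, at most one of them has a nonzero increment. Hence $\mathbb E\langle M_k,M_l\rangle=0$ for $k\ne l$. By (2) and (7),
$$\mathbb E\Big\|\sum_kM_k\Big\|^2=\sum_k\mathbb E\|M_k\|^2\le2\sum_kI(W_k;\Pi\mid Z)\le2b .$$

For (b), let $s$ be a transcript of positive probability. Its likelihood
$$p(s\mid z)=c_s\prod_k\mathbb E\,\psi_{k,s}(\lambda z+W_k)$$
is smooth and positive in $z$. Differentiating the Gaussian density gives
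$$\nabla_z\ln p(s\mid z)=\lambda\sum_k\mathbb E[W_k\mid Z=z,\Pi=s].$$
The posterior of $Z$ has density $p(s\mid z)/p(s)$ with respect to $\mathcal N$. Apply Theorem 1(a) and average over $s$ to obtain $I(Z;\Pi)\le\frac{\lambda^2}2\mathbb E\|\sum_kM_k\|^2\le\lambda^2b$. ∎

The second lemma is a standard use of Gaussian strong data processing, in the spirit of [20].

**Lemma 9.** *Let $Z\sim\mathcal N$ be independent of $W$, and let $Z',\xi\sim\mathcal N$ be independent of each other and of $(Z,W,\Pi)$. For every $\sigma\ge0$ and every function $\psi$ with values in $[0,1]$,*
$$\big|\mathbb E\psi(\Pi,W,\sigma Z+\xi)-\mathbb E\psi(\Pi,W,\sigma Z'+\xi)\big|\le\sigma\sqrt{I(Z;\Pi\mid W)/2}.$$

*Proof.* Condition on $(\Pi,W)$ and let $\nu$ be the conditional law of $Z$. Rescale by $\sqrt{1+\sigma^2}$ and apply Theorem 1(b). The divergence of the law of $\sigma Z+\xi$ from that of $\sigma Z'+\xi$ is then at most $\sigma^2\,\mathrm{KL}(\nu\|\mathcal N)$. Now use Pinsker's inequality, Jensen's inequality, and $\mathbb E\,\mathrm{KL}(\nu\|\mathcal N)=I(Z;\Pi\mid W)$. ∎

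### B.2 The hard instance

We may assume $1\le b\le\gamma^{-4}$. Put $r=\lfloor m/2\rfloor$ and $\tau=9\gamma\le1$, and set
$$\Lambda=\min\{r^{3/4},\,(r/\tau^2)^{1/3},\,\tau^{-2}\},\qquad \alpha^2=\Lambda\tau^2,\qquad \beta^2=\min\{1,\,r^{5/4}\tau^2\}.$$
Then $\alpha\le\beta\le1$.

Draw independent standard Gaussian vectors $\Theta$, $C_j$, $A_j$ and $N_{jk}$ in $\mathbb R^d$, for $j,k\in[r]$. We call these the *hidden vectors*. With fresh standard Gaussian vectors $\Theta',A',N',\xi$, define
$$\begin{aligned}
U^+_j&=\beta C_j+\tau\Theta\;+\alpha A'+\beta N'+\xi,\\
U^0_j&=\beta C_j+\tau\Theta'+\alpha A'+\beta N'+\xi,\\
U^1_j&=\beta C_j+\tau\Theta'+\alpha A_j+\beta N'+\xi,\\
U^-_{jk}&=\beta C_j+\tau\Theta'+\alpha A_j+\beta N_{jk}+\xi .
\end{aligned}$$
The two middle vectors are used only in the analysis. The machines obtain their data as follows, using new fresh vectors for each point.

- *Row machine* $j\in[r]$ receives $\beta C_j+\tau\Theta$. It privately generates $n_0=10^4b$ positive points $U_j^+$.
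- *Column machine* $k\in[r]$ receives $(\beta C_j+\alpha A_j+\beta N_{jk})_{j\in[r]}$. It privately generates $n_0$ negative points $U^-_{jk}$, each with an independent uniform $j$.
- If $m$ is odd, the last machine holds the single negative point $0$.

A point $u$ is embedded as $x=\big(u/(4\sqrt d),\,1/2\big)$. Each machine runs the protocol on the uniform distribution over its embedded points.

*The margin assumption holds.* For a generated point $u$, the mean of $\langle\Theta,u\rangle/d$ is $\tau$ if $u$ is positive and $0$ if it is negative. The mean of $\|u\|^2/d$ is at most 5, and that of $\|\Theta\|^2/d$ is 1. Each of these quantities is an average of $d$ independent subexponential variables with bounded parameters.

By Bernstein's inequality and a union bound, some $d=O(\gamma^{-2}\log(m/\gamma))$ puts all of them within $\tau/100$ of their means with probability at least $0.99$. On this event $\|x\|\le1$, and the vector $(\Theta/\sqrt d,\,-\tau/4)$ separates the data with normalized margin at least
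$$\frac{\tau/8-\tau/400}{\sqrt{1.01+1/16}}>\frac\tau9=\gamma .$$

*The output distinguishes $U^+$ from $U^-$.* On valid inputs, the expected error of the protocol is at most $0.19$. On our random input it is thus at most $0.2$. Since $2r/m\ge2/3$, it is at most $0.3$ on the $2rn_0$ generated points.

Given the hidden vectors and the public coins, these points are independent and there are at most $2^b$ possible outputs. By Hoeffding's maximal inequality, the expected error on fresh points is larger by at most $\sqrt{b\ln2/(4rn_0)}<0.01$.

Let $\psi_\Pi(u)$ indicate that the output labels the embedding of $u$ positive. The error on fresh points is $\frac12$ minus half the left side below. We can therefore fix the public coins so that
$$\frac1{r^2}\sum_{j,k}\mathbb E\big[\psi_\Pi(U^+_j)-\psi_\Pi(U^-_{jk})\big]\ge1-2(0.31)>\frac13. \tag{8}$$

### B.3 Proof of Theorem 3

We pass from $U^-_{jk}$ to $U^+_j$ in three steps. Each step applies Lemma 9, averaging the unused fresh vectors into $\psi$. Jensen's inequality then handles the average over $j$ and $k$.

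*Cell vectors: $U^-_{jk}$ versus $U^1_j$.* Take $Z=N_{jk}$, $\sigma=\beta$ and $W=(C,A)$. By (7), $\sum_{j,k}I(N_{jk};\Pi\mid W)\le b$. The average difference is therefore at most
$$\sqrt{\frac b2}\cdot\frac\beta r .$$

*Row vectors: $U^1_j$ versus $U^0_j$.* Take $Z=A_j$, $\sigma=\alpha$ and $W=(C,\Theta)$. Given $W$, the inputs of the row machines are fixed. The input of column machine $k$ is equivalent to
$$(\alpha/\beta)A+(N_{jk})_{j\in[r]}\in\mathbb R^{rd}.$$
By (7) and Lemma 8(b),
$$\sum_jI(A_j;\Pi\mid W)\le I(A;\Pi\mid W)\le\frac{\alpha^2}{\beta^2}\,b.$$
The average difference is at most
$$\sqrt{\frac b2}\cdot\frac{\alpha^2}{\beta\sqrt r}.$$

*Global vector: $U^+_j$ versus $U^0_j$.* Let $Q_j=\beta C_j+\alpha A_j$. Gaussian regression gives
$$\beta C_j=\frac{\beta^2}{\alpha^2+\beta^2}\,Q_j+\kappa E_j,\qquad \kappa^2=\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}\ge\frac{\alpha^2}2 ,$$
where the $E_j$ are independent standard Gaussian vectors, independent of $(Q,N,\Theta)$.

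Given $(Q,N)$, the inputs of the column machines are fixed. The input of row machine $j$ is equivalent to $(\tau/\kappa)\Theta+E_j$. Lemma 8(b) gives $I(\Theta;\Pi\mid Q,N)\le2\tau^2b/\alpha^2$.

Now take $Z=\Theta$, $\sigma=\tau$ and $W=(Q,N,E_j)$. This $W$ determines $C_j$ and is independent of $\Theta$. By the chain rule,
$$I(\Theta;\Pi\mid Q,N,E_j)\le I(\Theta;\Pi\mid Q,N)+I(E_j;\Pi\mid Q,N,\Theta).$$
By (7), the last term is at most $b/r$ on average over $j$. The average difference is at most
$$\sqrt{\frac b2}\cdot\sqrt{\frac{2\tau^4}{\alpha^2}+\frac{\tau^2}r}.$$

*Combining the steps.* Our parameters satisfy $\Lambda\le r^{3/4}$ and $\Lambda^3\le\min\{r/\tau^2,r^{9/4}\}=r\beta^2/\tau^2$. Hence
$$\frac{\beta^2}{r^2}\le\frac{\tau^2}\Lambda,\qquad \frac{\alpha^4}{\beta^2r}\le\frac{\tau^2}\Lambda,\qquad \frac{2\tau^4}{\alpha^2}+\frac{\tau^2}r\le\frac{3\tau^2}\Lambda .$$
With (8), this yields $\frac13\le(2+\sqrt3)\sqrt{b\tau^2/(2\Lambda)}$, so $b\ge\Lambda/(63\tau^2)$. Substituting $\tau=9\gamma$ and $r\ge m/3$ proves the theorem. ∎

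## C Halfspace Outputs

*Proof of Theorem 5.* Let $\alpha=3\gamma\sqrt m\le1$, and give machine $j$ an independent standard Gaussian vector $A_j\in\mathbb R^d$. The machine privately generates $n_0$ examples with a uniform label $y$ and
$$x=\frac{y(\alpha A_j+\xi)}{2\sqrt d},\qquad \xi\sim\mathcal N.$$
It runs the protocol on the uniform distribution over these examples.

First choose $n_0$ so large that, with probability at least $0.95$, each of the at most $2^b$ possible outputs has sample error within $1/40$ of its error on fresh examples, on every machine. By Hoeffding's inequality, this choice does not depend on $d$.

As $d\to\infty$, each $\|x\|^2$ tends in probability to $(1+\alpha^2)/4<1$. The margin of the direction $\sum_jA_j$ on each example tends to $\alpha/(2\sqrt m)=1.5\gamma$. Choose $d$ so that assumptions A and B hold with probability at least $0.95$. We can then fix the public coins so that, with probability at least $0.8$, the output has error at most $1/8$ on fresh examples of every machine.

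On this event the output is not constant, so it has the form $\operatorname{sgn}(2\sqrt d\,\langle w,x\rangle+t)$ with $\|w\|=1$. For transcripts with any other output, let $w$ be an arbitrary unit vector. The error on machine $j$ is at least $\frac12\Phi(-\alpha\langle w,A_j\rangle)$, where $\Phi$ is the standard normal distribution function. Error at most $1/8$ therefore forces $\alpha\langle w,A_j\rangle\ge2/3$ for every $j$, and
$$\mathbb E\Big\langle w,\sum_jA_j\Big\rangle^2\ge0.8\cdot\frac{4m^2}{9\alpha^2}\ge\frac m{26\gamma^2}.$$

On the other hand, $w$ is a function of $\Pi$. Apply Lemma 8(a) with $\lambda=0$ and $W_j=A_j$. The $A_j$ are independent given $\Pi$, so their conditional variances add. Together with (2) and (7), this gives
$$\mathbb E\Big\langle w,\sum_jA_j\Big\rangle^2\le\mathbb E\Big\|\sum_jM_j\Big\|^2+\sum_j\mathbb E\langle w,A_j\rangle^2\le6b+2m\ln2 .$$
Since $\gamma^{-2}\ge81$, comparing the two bounds gives $b\ge m/(300\gamma^2)$. ∎
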